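# The Cost of Making an Online Policy Truthful

Claude

*Autonomous unpublished manuscript*

## Abstract

An online mechanism has two jobs: to plan in a large Markov decision process (MDP), and to get self-interested agents to reveal the private part of its state. We ask what the second job costs once the first has been done, by any method. The answer is governed by the number $d$ of times that one agent receives private information. Given only a simulator, any policy can be turned into a mechanism in which truth-telling is an exact Bayesian-Nash equilibrium, the decisions keep their distribution, and each agent loses at most $\epsilon$ in expected value. For fixed $d$ the work per agent is polynomial, and it is linear in the horizon. Exponential growth in $d$ is unavoidable. There are one-agent problems with polynomially many private states in which a trivial policy is almost optimal, with welfare near $1/2$, yet every $\epsilon$-truthful mechanism that makes $o(2^d)$ simulator calls has welfare at most $2\epsilon+o(1)$. When the model is given as a program, the task is PSPACE-hard.

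## 1 Introduction

Online mechanism design studies a center that makes a sequence of decisions for agents who hold private information and may lie about it. If the center can follow an optimal policy, payments in the style of Vickrey, Clarke and Groves (VCG) make truth-telling an equilibrium. Parkes and Singh [18] showed this for agents who arrive over time, and it has been extended to agents who also learn over time [1, 4, 5].

Optimal policies are rarely available. Parkes, Singh and Yanovsky [19] therefore built a mechanism around the sparse-sampling planner [14] and obtained an $\epsilon$-efficient policy in a $4\epsilon$-equilibrium. Their argument needs a policy that is nearly optimal from every state, and their planner takes time exponential in the horizon. One would rather start from whatever policy works well, such as a heuristic or a learned controller. Parkes and Duong [17] repair such policies for single-valued agents by cancelling allocations, but without a general bound on the welfare lost.

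For static problems the question is settled. Any algorithm can be made Bayesian incentive compatible with negligible loss of welfare, in time polynomial in the number of types [3, 7, 11, 12]. Dughmi et al. [7] achieve an exact equilibrium from samples alone. Gergatsouli et al. [8] show that such reductions fail when the type space is exponentially large. For dynamic problems, the computational results of [16, 24] concern revenue or another objective of the principal, and their algorithms are polynomial for a constant horizon. We know of no reduction for agents who learn over time, and of no proof that one is impossible.

In this paper we give both. The relevant parameter is the *depth* $d$, the number of private signals that a single agent receives. The model of [19] has $d=1$. A traveler who learns something when booking and more before departure has $d=2$, however long the booking system runs.

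- **A reduction (Theorem 1).** If signals take $m$ values and the horizon is $T$, any policy can be made exactly truthful with $T\,(m^d/\epsilon)^{O(d)}$ work per agent and a loss of $\epsilon$ per agent.
- **A separation (Theorems 2 and 3).** Truthfulness can require $\Omega(2^d)$ simulator calls, and can be PSPACE-hard, even when a nearly optimal policy is supplied and the agent has only polynomially many private states. This holds for approximate equilibria and arbitrary payments. It also follows that an $\epsilon$-efficient $\epsilon$-equilibrium cannot in general be made exact efficiently (Corollary 3), unlike in the static case [6, 7].

Thus, for welfare, mechanism design reduces to algorithm design over any horizon when each agent learns a bounded number of times. It does not when agents keep learning.

The reduction builds on the replica-surrogate method of [11] and its entropy-regularized online form in [7]. For $d=1$ it is essentially that method applied at each history. For $d\ge2$, matching each report separately is not enough, because a report changes the terms on which later reports are matched. We instead run one matching on a random tree of simulated futures, with tolls that balance loads in the spirit of [13]. The separation combines sum-check protocols [15, 22, 23] and secret sharing [21] with the principle that payments cannot deter an undetectable deviation [20].

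We do not close the gap between the exponents $d$ and $d^2\log m$, and we make no attempt to optimize the polynomials.

## 2 Preliminaries

We use one model for both results. It allows a changing population, and private information that persists and responds to decisions.

**Online Environments.** There are $T$ steps, and all sets are finite. The *public history* $h$ records the step number and all shocks and decisions so far. It determines which of three events comes next.

- A public *shock* is drawn from a distribution that depends on $h$.
- The center makes a *decision* from a feasible set that depends on $h$.
- A specified agent $i$ receives a private *signal* from a set $X$ of size $m\ge2$. The signal is drawn from $P_i(\cdot\mid x,h)$, where $x$ lists that agent's earlier signals.

Simultaneous events are listed in a fixed order. At the end, agent $i$ has value $v_i(x,h)\in[0,1]$, a function of its own signals and the public history. It maximizes its expected value minus its expected payment. *Welfare* is the expected sum of values. Distributions and values are defined at all histories, including those of probability zero.

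**Definition 1** *(depth) An environment has depth $d$ if no agent receives more than $d$ signals.*

By adding constant signals, we assume that every agent receives exactly $d$.

**Policies and Simulators.** A *full history* $s$ is a public history together with all signals so far. It is the state of the underlying MDP. We write $P_i(\cdot\mid x,s)$ and $v_i(x,s)$ when the public part of $s$ is meant. A *policy* $\pi$ maps each full history to a distribution over feasible decisions. The *reference process* is the evolution of $s$ when $\pi$ sees the true signals.

The center has a *simulator*. One call samples a shock, a signal or a decision of $\pi$ at any history, or evaluates one value. In upper bounds, a call, an arithmetic operation and a uniform draw from $[0,1]$ each take unit time.

**Mechanisms.** After each signal, the agent reports its list of signals so far, and it may contradict its earlier reports. A mechanism makes decisions from the reports and the public history, and collects payments at the end. Agents see the public history but not each other's reports.

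**Definition 2** *($\epsilon$-BNE) A mechanism is $\epsilon$-Bayesian-Nash incentive compatible ($\epsilon$-BNE) if, when the others are truthful, no agent can gain more than $\epsilon$ by any reporting strategy, in expectation given what it knows on receiving its first signal. It is exactly truthful if this holds with $\epsilon=0$.*

## 3 Making Soft Choices Exactly

A choice based on estimated values can be manipulated by an agent who has better estimates. Following [7], we use a randomized choice whose distribution is an exact function of the true expectations.

Fix parameters $\lambda,L\ge4$. For a nonempty set $A\subseteq X$, a vector $Q\in[-L,1]^A$ and a distribution $\mu$ on $A$, define

$$\sigma(Q)_y=\frac{e^{\lambda Q_y}}{\sum_{y'\in A}e^{\lambda Q_{y'}}},\qquad \Phi(Q)=\frac1\lambda\ln\Big(\frac1{|A|}\sum_{y\in A}e^{\lambda Q_y}\Big),\qquad \kappa(\mu)=\frac1\lambda\sum_{y\in A}\mu_y\ln(|A|\mu_y).$$

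The function $\Phi$ is nondecreasing, and $0\le\kappa(\mu)\le\lambda^{-1}\ln m$. The Gibbs variational principle states that

$$\langle\mu,Q\rangle-\kappa(\mu)\le\Phi(Q),\quad\text{with equality at }\mu=\sigma(Q).\tag{1}$$

**Lemma 1** *(Dughmi, Hartline, Kleinberg & Niazadeh [7, Theorem 3.4], rescaled) Suppose that for each $y\in A$ we can draw independent samples from a distribution on $[-L,1]$ with mean $Q_y$. Then we can draw $y$ exactly from $\sigma(Q)$ in expected time polynomial in $m$, $\lambda$ and $L$, counting each sample as one step.*

The following consequence uses the integration device familiar from implicit payment computation [2, 7].

**Corollary 1** *With the same access, and in polynomial expected time, we can produce a random variable in $[-L,1]$ with mean $\Phi(Q)$, and a random variable with mean $\kappa(\sigma(Q))$.*

**Proof:** Since $\nabla\Phi=\sigma$ and $\Phi(0)=0$, we have $\Phi(Q)=\int_0^1\langle\sigma(uQ),Q\rangle\,du$. Draw $u$ uniformly from $[0,1]$. Draw $y$ from $\sigma(uQ)$ by applying Lemma 1 to samples multiplied by $u$. Output a fresh sample with mean $Q_y$. This proves the first claim. The same procedure with $u=1$ has mean $\langle\sigma(Q),Q\rangle$, so by (1) the difference of the two outputs has mean $\kappa(\sigma(Q))$. ∎

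The estimate of $\Phi(Q)$ has the same range as the inputs. It can therefore be nested, which gives an unbiased form of entropy-regularized sparse sampling (compare [10, 14]). We will nest it only at the signals of one agent.

## 4 Truthful Online Mechanisms from Arbitrary Policies

In this section we construct the reduction. The center replaces each report by a *surrogate* signal and runs $\pi$ on the surrogates. The surrogates of a truthful agent will have exactly the reference distribution. When the center deals with one agent, it can therefore simulate all the others by running $\pi$ alone.

Fix $\epsilon\in(0,1]$ and set

$$M=m^d,\qquad L=80/\epsilon^2,\qquad \lambda=8d\ln m/\epsilon,\qquad K=\lceil 2d^2LM/\epsilon\rceil.$$

**The Seating Tree.** Fix an agent $i$ and a full history $s_\emptyset$ at which its first signal is due. The nodes of the tree are the words $z$ over $X$ of length at most $d$. Each node carries a random history $s_z$ and a random number $c_z$ of *seats*.

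- To obtain $s_{zy}$, enter $y$ as agent $i$'s signal after $s_z$. Then run the reference process, with fresh randomness, until $i$'s next signal is due, or to the end if $zy$ is a leaf.
- The root has $K$ seats. The seats of an inner node $z$ are passed to its children independently, according to $P_z=P_i(\cdot\mid z,s_z)$.

Now $K$ copies of agent $i$, called *walkers*, go from the root to a leaf, one after another. The *load* of a node with $c_z>0$ is the number of earlier walkers that entered it, divided by $c_z$. The node is *open* if its load is below 1 and *full* if its load is 1. Nodes without seats are never entered. Seats and visitors both add up over children, so an open inner node has an open child.

At an inner node $z$, a walker with earlier signals $x$ draws a new signal from $P_i(\cdot\mid x,s_z)$ and moves to an open child. Its path need not match its signals. At a leaf $z$ it receives $v_i(x,s_z)$ and pays a *toll* of $L$ times the load it finds there.

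**How Walkers Choose.** The *position* $\xi$ of a walker at an inner node $z$ consists of $s_z$, the seat counts of the children, and the ordered list of earlier walkers that visited $z$, each with its signals up to and including that node and its choice there. At a leaf, the position is $s_z$ and the load.

We define the choice rule by backward induction. At a leaf, let $V(\xi,x)$ be the value minus the toll. At an inner node $z$, where $x$ includes the signal just drawn, define for each open child $zy$

$$Q(\xi,x)_y=E\{V(\xi',x')\},\qquad V(\xi,x)=\Phi(Q(\xi,x)).\tag{2}$$

The walker chooses its child according to $\sigma(Q(\xi,x))$. In (2), the pair $(\xi',x')$ is its position and signal list at $zy$, generated as follows.

1. Sample $s_{zy}$. If $zy$ is a leaf, read its load from $\xi$, set $x'=x$ and stop.
2. Pass the $c_{zy}$ seats to the children of $zy$.
3. Give a new signal to each earlier walker that chose $y$. Let these walkers choose in order, by the rule already defined at that depth. This determines $\xi'$.
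4. Extend $x$ by a draw from $P_i(\cdot\mid x,s_{zy})$ to obtain $x'$.

A walker does not affect those before it. It therefore faces a $d$-stage MDP with state $(\xi,x)$, in which the law of $\xi'$ depends only on $\xi$ and $y$. By (1) and backward induction, $V$ is the optimal value of this MDP when choosing from a distribution $\mu$ costs $\kappa(\mu)$, and the rule above is optimal.

Let $V^0(\xi)$ be the corresponding optimal value for a walker whose own value is identically zero, while earlier walkers behave as before. It does not depend on that walker's signals.

**Definition 3** *(seating mechanism) The center maintains a full history $s$ made of the real shocks, the real decisions and the surrogate signals. It makes all decisions by applying $\pi$ to $s$. It treats each agent as follows, with independent randomness.*

- *When the first signal is due, it sets $s_\emptyset=s$ and draws a rank $k$ uniformly from $\{1,\dots,K\}$. It passes the root's seats to the children and simulates the first signals and choices of walkers $1,\dots,k-1$. This gives the initial position $\xi_1$.*
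- *On a report $\hat x$ in position $\xi$, it draws $y$ from $\mu=\sigma(Q(\xi,\hat x))$, enters $y$ in $s$, and records a fee $\kappa(\mu)$.*
- *When the next signal is due, or at the end, it updates the position by steps 1–3, using the realized history in place of the sampled $s_{zy}$.*

*The agent pays its toll, plus its fees, plus $V^0(\xi_1)$. The fees and $V^0(\xi_1)$ are replaced by fresh unbiased estimates.*

The term $V^0(\xi_1)\le0$ is a rebate that does not depend on the agent's reports. The whole tree is used only in the analysis.

Our proof has two main steps. We first show that each agent can be studied alone, and then that a random walker does almost as well as it would under $\pi$. The *solo process* for agent $i$ is the one in which $i$ is treated as in Definition 3, while the true signals of all other agents are entered directly in $s$.

**Lemma 2** *If all agents other than $i$ are truthful, then for any strategy of $i$ the joint law of $s$ and of $i$'s signals, reports and positions is the same as in the solo process. If $i$ is also truthful, then $s$ has the reference law.*

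**Proof:** First consider the solo process with $i$ truthful. Given $s_\emptyset$, it has the same law as the path of a uniformly chosen walker in the seating tree. All seats are eventually taken, so given the tree this walker ends at leaf $z$ with probability $c_z/K$. Given the histories in the tree, the mean of $c_z/K$ is $\prod_{j=1}^dP_{z_1\cdots z_{j-1}}(z_j)$. This is the probability of reaching $z$ when each signal is drawn as in the reference process. Hence $s$ has the reference law.

The reference probability of a history $s$ is a product with one factor per step. Let $P_i(s)$ be the product of the factors for $i$'s signals. Agent $i$ and its part of the mechanism interact with everything else only through $s$. Let $\Gamma_i(s)$ be the probability that they produce $i$'s entries of $s$ when the other entries are fed to them in order. In the solo process, the probability of $s$ is the reference product with $P_i(s)$ replaced by $\Gamma_i(s)$. By the first paragraph, a truthful agent therefore has $\Gamma_i(s)=P_i(s)$ for every $s$ of positive reference probability.

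No other history can occur, whatever is reported, because a surrogate is chosen only if it has a seat. In the full mechanism, the joint probability of $s$ and of $i$'s private variables differs from that in the solo process only by having $\Gamma_j(s)$ in place of $P_j(s)$ for each $j\ne i$. These factors are equal. ∎

**Lemma 3** *Let $W$ be agent $i$'s expected value in the reference process from $s_\emptyset$, and let $w_k$ be the expected value received by walker $k$. Then $\frac1K\sum_kw_k\ge W-\epsilon$.*

**Proof:** All sums over nodes are restricted to nodes with seats. Let $\ell_k(z)$ be the load of $z$ after $k$ walkers, and let $\tau_k$ be the load that walker $k$ finds at its leaf. Let $\phi_k$ be the expected fraction of the $K$ seats that lie in full leaves after $k$ walkers. Write $\hat P_z(y)=c_{zy}/c_z$.

*A comparison strategy.* Walker $k$ could act as follows. At node $z$ it draws a *proposal* with law $\hat P_z$. If its earlier signals spell $z$, its new signal has law $P_z$, and it obtains the proposal from that signal by a maximal coupling of $P_z$ and $\hat P_z$. Otherwise it draws the proposal independently. It moves to the proposed child if that child is open, and to any open child if not.

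Condition on the tree and the earlier walkers. We have $\sum_y\hat P_z(y)\ell_{k-1}(zy)=\ell_{k-1}(z)$, and replacing a full child by an open one lowers the load. So the load along the path is a supermartingale, and the expected toll is at most $L(k-1)/K$.

A walker that ignored seats and always moved along its own signals would have expected value $W$. The comparison strategy agrees with such a walker until a proposal is full or differs from the signal. Up to that moment its proposals follow the chain with transitions $\hat P_z$, which visits $z$ with probability $c_z/K$. If this chain enters a full node, it ends in a full leaf. This has overall probability $\phi_{k-1}$.

Given $s_z$ and $c_z$, the expected total variation distance between $P_z$ and $\hat P_z$ is at most $\frac12\sum_y\sqrt{P_z(y)/c_z}\le\frac12\sqrt{m/c_z}$. So the probability that the agreement ends with a proposal that differs from the signal is at most

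$$\sum_{j=0}^{d-1}E\Big\{\sum_{|z|=j}\frac{c_z}{2K}\sqrt{\frac m{c_z}}\Big\}\le\sum_{j=0}^{d-1}\frac12\sqrt{\frac{m^{j+1}}K}\le\frac d2\sqrt{\frac MK}\le\frac\epsilon8,$$

where the first inequality is Cauchy-Schwarz. The comparison strategy thus has expected value at least $\max\{0,\,W-\phi_{k-1}-\epsilon/8\}$.

Walker $k$ acts optimally, and the costs $\kappa$ of any strategy total between $0$ and $d\lambda^{-1}\ln m=\epsilon/8$. Therefore

$$w_k-L\,E\Big\{\tau_k-\frac{k-1}K\Big\}\ \ge\ \max\Big\{0,\,W-\phi_{k-1}-\frac\epsilon8\Big\}-\frac\epsilon8.\tag{3}$$

*Leaves fill evenly.* Let $S_k=\sum_z\frac{c_z}K(\ell_k(z)-k/K)^2$, summed over leaves. The first $a$ visitors to leaf $z$ find loads that sum to $a(a-1)/(2c_z)$. Since $\sum_zc_z\ell_k(z)=k$,

$$\sum_{l\le k}\tau_l=\frac12\sum_z\big(c_z\ell_k(z)^2-\ell_k(z)\big)\ge\frac{k^2}{2K}+\frac{KS_k-M}2.$$

It follows that

$$\sum_{l\le k}\Big(\tau_l-\frac{l-1}K\Big)\ge\frac{KS_k-M}2.\tag{4}$$

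By (3) and $w_l\le1$, each term on the left has mean at most $2/L$. Hence $E\{S_k\}\le4/L+M/K\le5/L=\epsilon^2/16$. A full leaf has $\ell_k(z)-k/K=1-k/K$, so $\phi_k\le\epsilon^2/(16(1-k/K)^2)$ for $k<K$. Consequently

$$\frac1K\sum_{k=0}^{K-1}\phi_k\le\int_0^1\min\Big\{1,\frac{\epsilon^2}{16u^2}\Big\}\,du\le\frac\epsilon2.$$

Finally, average (3) over $k$ and apply (4) with $k=K$. This gives

$$\frac1K\sum_kw_k\ge W-\frac\epsilon2-\frac\epsilon4-\frac{LM}{2K}\ge W-\epsilon.\qquad∎$$

**Theorem 1** *For every environment of depth $d$, every policy $\pi$ and every $\epsilon\in(0,1]$, the seating mechanism is exactly truthful and has the following properties.*

- *(Decisions) In equilibrium, the public history has the same law as under $\pi$.*
- *(Welfare) Each agent's expected value is at least its expected value under $\pi$ minus $\epsilon$.*
- *(Participation and budget) Given what it knows on receiving its first signal, each agent has nonnegative expected utility and nonnegative expected payment.*
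- *(Running time) The expected work per agent is $T\,(m^d/\epsilon)^{O(d)}$, whatever is reported.*

**Proof:** By Lemma 2 we may work in the solo process for agent $i$. There a report has two effects: it selects a distribution $\mu$ over open children, and it incurs the expected fee $\kappa(\mu)$. Every reporting strategy is thus a strategy in the walker's MDP. Its expected utility, given $\xi_1$ and the first signal $x_1$, is at most $V(\xi_1,x_1)-V^0(\xi_1)$. Truthful reports produce the optimal rule and attain this bound. So the mechanism is exactly truthful. The claims on decisions and welfare follow from Lemmas 2 and 3.

Values are nonnegative, so $V\ge V^0$ and the expected utility is nonnegative. A walker with zero value could copy the agent's behavior, so $V^0(\xi_1)\ge-E\{\text{toll}+\text{fees}\mid\xi_1,x_1\}$. Hence the expected payment is nonnegative.

It remains to implement the choices. To draw a sample in $[-L,1]$ with mean $Q(\xi,x)_y$, carry out steps 1–4, using Lemma 1 for each earlier walker's choice. If $zy$ is a leaf, return the value minus the toll. Otherwise return the estimate of $V(\xi',x')$ from Corollary 1.

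Let $C_j$ bound the expected time for one such sample at a node of depth $j$, and let $J$ be the polynomial bound of Section 3. Every requested sample uses fresh randomness, so

$$C_j\le O(T)+\mathrm{poly}(K)+KJ\,C_{j+1},\qquad C_d=0.$$

Both $K$ and $J$ are polynomial in $M/\epsilon$, so $C_0\le T(M/\epsilon)^{O(d)}$. The same recursion estimates $V^0$. Running the mechanism for one agent takes $O(dK)$ applications of Lemma 1 and Corollary 1. ∎

**Agents with Fixed Types.** In the model of [19], a cohort of agents arrives in each period and its members learn nothing further. The equilibrium notion there is stronger than Definition 2, because an agent conditions on all earlier and simultaneous reports. We can meet it as well.

Suppose that cohorts are independent and have at most $N$ members, and that a cohort's list of types takes at most $m$ values. Members occupy numbered slots, assigned without regard to their reports, and decisions refer to slots. As before, feasibility does not depend on private information.

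**Corollary 2** *In this setting any policy can be implemented with total welfare loss $\epsilon$ in expected time $\mathrm{poly}(T,N,m,1/\epsilon)$, so that truth-telling is exactly optimal given all earlier and simultaneous reports. Expected utilities and payments are nonnegative. If agents can also conceal their arrival and report later, truth-telling remains optimal once a report in period $t$ earns a bonus of $T+1-t$.*

**Proof:** Treat each cohort as one agent of depth 1 whose value is its members' total divided by $N$. Use the choice rule of Definition 3 with accuracy $\epsilon/(NT)$. The bounds on welfare and time follow as above. Later cohorts have fresh signals and fresh positions. So, given all reports so far, the future of $s$ follows the reference process.

Let $u_i(y)$ and $\hat u_i(y)$ be member $i$'s true and reported expected values when the surrogate is $y$. The cohort's vector is $Q=\frac1N\sum_j\hat u_j-\text{toll}$. Put $Q_{-i}=Q-\hat u_i/N$. In place of the cohort's payment, charge member $i$ an unbiased estimate of

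$$\langle\sigma(Q),\hat u_i\rangle-N\big[\Phi(Q)-\Phi(Q_{-i})\big].$$

This is the online VCG payment of [18] with $\Phi$ in place of the MDP value. It is nonnegative, by (1) applied to $Q_{-i}$ with $\mu=\sigma(Q)$. Member $i$'s utility is

$$N\big[\langle\sigma(Q),\,Q_{-i}+u_i/N\rangle-\kappa(\sigma(Q))-\Phi(Q_{-i})\big].$$

By (1) this is maximized at $\hat u_i=u_i$, where it is nonnegative.

For delays, let the center turn away any reports beyond $N$ in a period. An agent who reports late, or never, gives up at least 1 in bonus. It receives value at most 1 and faces a nonnegative expected charge, so it cannot gain. ∎

The bonus is a subsidy. We do not know whether delay can be deterred in general without one.

## 5 The Limit: Agents Who Keep Learning

We now show that the exponential dependence on $d$ cannot be removed. This would be unsurprising if the agent's private state took exponentially many values [8]. In our examples it takes only polynomially many, which is the regime in which static reductions succeed. The mechanism may make any decisions and charge any payments with finite expectation. No participation or budget constraint is imposed.

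**The Hedging Problem.** Let $\mathbb F$ be the field with $q$ elements, for an odd prime $q$, and let $R\subseteq\mathbb F$. Let $G$ be a linear space of polynomials of degree at most $D$ that contains no nonzero constant. Call $f:R^n\to\mathbb F$ *replicable with price $Z$* if

$$f(r)=Z+\sum_{t=1}^ng_t^*(r_t)\quad\text{for all }r\in R^n,$$

where each $g_t^*\in G$ depends only on $r_1,\dots,r_{t-1}$. Write $g_0^*=Z$ and $\delta=Dn/|R|$.

Such an $f$ defines a one-agent environment of depth $n+1$ and horizon $O(n)$.

- In round 0 the agent privately learns a bit $\beta$, equal to 1 with probability $\eta\in(0,1)$, and a uniform $x_0\in\mathbb F$. The center chooses $a_0\in\mathbb F$.
- In round $t=1,\dots,n$ the agent privately learns a uniform $x_t\in G$. The center chooses $a_t\in G$. A uniform shock $r_t\in R$ is then announced.
- At the end, $f(r)$ is announced.

All draws are independent. The agent's *exposure* is $e=x_0+\sum_{t\ge1}x_t(r_t)$, and the center's *hedge* is $b=a_0+\sum_{t\ge1}a_t(r_t)$. The agent is *satisfied* if $e-b=\beta f(r)$. A satisfied agent has value $1/2$ if $\beta=0$ and value $1$ if $\beta=1$. An unsatisfied agent has value 0.

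The agent's *private state* consists of $\beta$, its exposure so far and its current signal. This state takes at most $2q|G|$ values. It is a Markov chain driven by the signals and shocks, and decisions do not affect it. The value depends only on the final private state and the public history.

The policy $\pi_0$ that sets $a_t=x_t$ always satisfies an agent with $\beta=0$. It has welfare at least $(1-\eta)/2$ and is within $\eta$ of optimal.

**What Truthfulness Requires.** The first lemma is the soundness argument of the sum-check protocol [15].

**Lemma 4** *Let $g_0\in\mathbb F$ and $g_1,\dots,g_n\in G$ be random, with each $r_t$ uniform on $R$ given $g_0,\dots,g_t$ and the earlier shocks. The probability that $g\ne g^*$ and yet $g_0+\sum_{t\ge1}g_t(r_t)=f(r)$ is at most $\delta$.*

**Proof:** Put $\Delta_0=g_0-Z$. For $t\ge1$ let $H_t$ be the polynomial $\Delta_{t-1}+g_t-g_t^*$, and let $\Delta_t=H_t(r_t)$. Since $G$ has no nonzero constant, $H_t=0$ only if $\Delta_{t-1}=0$ and $g_t=g_t^*$. On the event in question some $H_t$ is nonzero and $\Delta_n=0$. The last nonzero $H_t$ then vanishes at $r_t$. For each $t$, the probability that $H_t$ is nonzero and vanishes at $r_t$ is at most $D/|R|$. ∎

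The next lemma shows that a mechanism cannot serve the easy type $\beta=0$ without also serving the hard type $\beta=1$, however rare the hard type is.

**Lemma 5** *In an $\epsilon$-BNE mechanism, let $\rho_\beta$ be the probability that a truthful agent with bit $\beta$ is satisfied. Then the welfare is at most $\rho_1+\delta+2\epsilon$, and $\rho_1\le\Pr[x_0-a_0=Z\mid\beta=1]+\delta$.*

**Proof:** Let $p_\beta$ be the expected payment of a truthful agent with bit $\beta$.

An agent with $\beta=1$ can claim that $\beta=0$ and report $\hat x_t=x_t-g_t^*$ for $t=0,\dots,n$. Each $x_t$ is uniform and independent of the past, so the same is true of $\hat x_t$. The reports, decisions, shocks and payment therefore have exactly the joint law that they have for a truthful agent with $\beta=0$. By Lemma 4 applied to the zero function, with probability at least $\rho_0-\delta$ we have $a_t=\hat x_t$ for all $t$. In that case $x_t-a_t=g_t^*$ for all $t$, and the lying agent is satisfied. Hence

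$$\rho_1-p_1+\epsilon\ge\rho_0-\delta-p_0.$$

An agent with $\beta=0$ can claim that $\beta=1$ and report its other signals truthfully. Values are nonnegative, so

$$\rho_0/2-p_0+\epsilon\ge-p_1.$$

Adding the two inequalities gives $\rho_0/2\le\rho_1+\delta+2\epsilon$. The welfare is a weighted average of $\rho_0/2$ and $\rho_1$, which proves the first claim. The second is Lemma 4 with $g_t=x_t-a_t$. ∎

**Results.** By Lemma 5, a mechanism with good welfare must often find the price $Z$ before its first decision. We first make this hard for a center that has only a simulator.

**Theorem 2** *For every $n\ge2$ and $\eta\in(0,1)$ there is a family of hedging problems, with depth $n+1$ and at most $8n^4$ private states, with the following property. If a mechanism is $\epsilon$-BNE on the whole family, and makes at most $C$ simulator calls in expectation whatever is reported, then on some member its welfare is at most*

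$$2\epsilon+C\,2^{-n}+3/n.$$

**Proof:** Take a prime $q$ with $n^2<q\le2n^2$. Let $R=\mathbb F\setminus\{0\}$, and let $G$ consist of the polynomials $r\mapsto ur$ with $u\in\mathbb F$. Then $\delta\le1/n$. The family contains every replicable $f$. A simulator call reveals at most one value of $f$.

Choose $f$ at random by recursive secret sharing [21] on the tree of shock sequences. The root has a uniform label $Z$. Each inner node has an independent uniform slope $u$, and its child $r$ receives the node's label plus $ur$. The leaf labels define $f$, which is replicable with price $Z$.

We claim that, in a subtree of height $j$, the joint law of any set of fewer than $2^j$ leaf labels does not depend on the label of the subtree's root. For $j=0$ the set is empty. For $j\ge1$, at most one child has $2^{j-1}$ or more of the chosen leaves below it. Given the children's labels, their subtrees are independent. By induction, the chosen leaves below every other child have a law that does not depend on that child's label. The label of the exceptional child is uniform whatever the root's label, because $r\ne0$. This proves the claim.

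Fix the mechanism's coins and $x_0$. By the claim, every transcript of fewer than $2^n$ adaptive evaluations of $f$ has the same probability under each value of $Z$. So the probability that the mechanism makes fewer than $2^n$ calls before choosing $a_0$, and that $x_0-a_0=Z$, is at most $1/q$. By Markov's inequality, it makes $2^n$ or more calls with probability at most $C2^{-n}$. Lemma 5 now bounds the welfare, averaged over $f$, by $2\epsilon+C2^{-n}+1/q+2\delta$. ∎

The profitable lie does not require an agent of unlimited power. The label and slope of a node are determined by the labels of two of its children, so all the $g_t^*$ along the realized path can be found with $2^{n+1}$ calls. Theorem 2 therefore holds even if deviations are limited to that many calls. A center with a budget of $2^n/100$ calls is held to welfare $2\epsilon+0.01+3/n$ by an agent whose budget is only a constant factor larger.

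The mechanism of [19] is nearly optimal from every state and nearly truthful. Even these two properties together do not help in reaching an exact equilibrium.

**Corollary 3** *For all $B,n\ge2$ there is a family of one-agent environments, with horizon $O(Bn)$ and $O(n^4)$ private states per step, with the following properties. The policy $\pi_0$ has welfare at least $(1-1/B)/2$, is within $2/B$ of optimal from every history, and with no payments is $(2/B)$-BNE. Yet a mechanism that is exactly truthful on the family, with expected call budget $C$, has welfare at most $(C+B)2^{-n}+3/n$ on some member.*

**Proof:** Let the agent play $B$ independent episodes of the problem in Theorem 2, all with the same $f$ and with $\eta=1/B$. Each episode contributes $1/B$ times its value. From any history, another policy can improve on $\pi_0$ by at most $1/B$ in the current episode and by at most $\eta/B$ in each later one. The total is at most $2/B$. Without payments, this also bounds the gain from lying.

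Given an exactly truthful mechanism and an episode $j$, build a one-episode mechanism as follows. It simulates the other episodes with a truthful agent, at the cost of one evaluation of $f$ each. It charges $B$ times the original payment, minus the unscaled values of the simulated episodes. A profitable lie in this mechanism would be a profitable lie in episode $j$ of the original one, so it is exactly truthful. The proof of Theorem 2 bounds its welfare on average over $f$. Averaging over $j$ finishes the proof. ∎

Finally, the obstacle remains when the center can inspect the whole model.

**Theorem 3** *Fix $\epsilon\ge0$, $\gamma>0$ and a rational $\eta\in(0,1)$. There are two families of succinctly described one-agent environments, with polynomial horizon, polynomially many private states and polynomial-time simulators, in which $\pi_0$ has welfare at least $(1-\eta)/2$ and is within $\eta$ of optimal. Suppose that a randomized polynomial-time algorithm, given the description, runs an $\epsilon$-BNE mechanism with welfare at least $2\epsilon+\gamma$.*

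- *If it does so on the first family, in which decisions do not affect private states, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*
- *If it does so on the second family, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

**Proof:** A member of the first family is given by a graph on $n$ vertices with maximum degree 3, and a prime $q$ with $n^2<q\le2n^2$. Use the hedging problem with

$$R=\mathbb F,\qquad G=\{g:\deg g\le3,\ g(0)+g(1)=0\},\qquad f(r)=\prod_{\text{edges }uv}(1-r_ur_v).$$

Then $\delta\le3/n$. Let $Z_t(r_1,\dots,r_t)$ be the average of $f$, computed in $\mathbb F$, over all $0/1$ values of the remaining variables. The polynomial $g_t^*=Z_t(r_1,\dots,r_{t-1},\cdot)-Z_{t-1}(r_1,\dots,r_{t-1})$ lies in $G$. So $f$ is replicable, and its price $Z=Z_0$ is $2^{-n}$ times the number of independent sets, modulo $q$.

Simulate the mechanism with a truthful agent that has $\beta=1$. By Lemma 5 the agent is satisfied with probability at least $\gamma-\delta$. By Lemma 4, the probability that it is satisfied while $x_0-a_0\ne Z$ is at most $\delta$. For large $n$, the majority value of $x_0-a_0$ over the satisfied runs among polynomially many trials is therefore $Z$, except with exponentially small probability. Also, for large $n$ the allowed range contains at least $n$ primes. Chinese remaindering then gives the number of independent sets, which is #P-hard to compute for these graphs [9].

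A member of the second family is given by a quantified CNF formula in which each variable occurs at most three times. Deciding such formulas is PSPACE-complete: replace the occurrences of a variable by innermost existential copies, tied to it by a cycle of implications.

We use Shen's version [23] of Shamir's protocol [22]. For these formulas it has a polynomial number $n$ of rounds and the following form over $\mathbb F$, where again $n^2<q\le2n^2$. The verifier holds one field element $c$. In round $t$ it receives a polynomial $g_t$ of degree at most 3, and tests an equation in $c$, $g_t$ and its earlier coins. It then draws a uniform public $r_t\in\mathbb F$ and sets $c=g_t(r_t)$. At the end it compares $c$ with a polynomial-time function of the coins. A true formula has messages $g_t^*$, depending only on earlier coins, that are always accepted. A false formula is accepted with probability at most $3n/q$, whatever messages are sent.

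Modify the hedging problem so that round 0 only reveals $\beta$, and so that $x_t$ and $a_t$ range over all polynomials of degree at most 3. An agent with $\beta=0$ is satisfied if $a_t=x_t$ for all $t$. An agent with $\beta=1$ is satisfied if the verifier accepts the messages $g_t=x_t-a_t$. The private state is $\beta$, $c$, one polynomial, and a bit recording whether a test has failed. It takes $O(q^5)$ values.

If the formula is true, the two deviations in the proof of Lemma 5 show that the welfare is at most $\rho_1+2\epsilon$, so $\rho_1\ge\gamma$. If it is false, then $\rho_1\le3/n$. Estimating $\rho_1$ by simulation decides the formula. ∎
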